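# A direct proof of the safe semidefinite approximation for truss topology optimization with uncertain node locations

Claude

*Autonomous unpublished manuscript*

**Abstract** Hashimoto and Kanno (2015) formulated a semidefinite programming problem whose feasible solutions satisfy a compliance bound for all node locations in a given ellipsoid. This paper gives a short proof of their theorem, with the same matrix inequality and for every magnitude of uncertainty. The proof evaluates the matrix inequality at one explicit vector and applies three scalar bounds. It needs no auxiliary lemma, inner optimization, or Schur complement. The same quadratic form yields their results on the nominal case and on stability. Stability is proved for every feasible design, optimal or not, provided that the uncertainty radius is positive, the design uses no roller support, and the relative location of the two ends of each existing member is uncertain in all directions.

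**Keywords** Robust optimization · Truss · Geometric uncertainty · Semidefinite programming · Safe approximation

## 1 Introduction

The nodes of a real truss never lie exactly where the designer placed them. This matters in topology optimization, because a truss optimized for one geometry may be unable to carry its load in a nearby geometry. One remedy is to minimize the largest compliance over a set of possible geometries.

For uncertain loads in an ellipsoid, Ben-Tal and Nemirovski (1997) reduced worst-case compliance minimization to *semidefinite programming* (SDP); see Kanno (2018) for later developments. Uncertain node locations were treated probabilistically by Guest and Igusa (2008). Hashimoto and Kanno (2015) studied the worst-case version, in which the stiffness matrix depends nonlinearly on the uncertain data. Their main result, Theorem 1 of that paper, says that a certain SDP problem is a *safe approximation*: each of its feasible solutions is feasible for the robust problem.

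Their proof minimizes a quadratic form over the uncertainty set and splits the minimum, first over members and then over factors. It evaluates the resulting terms by norm duality, rewrites them as maxima over new variables, and removes the constraints on those variables by the S-procedure. Seven lemmas support these steps. We know of no other published proof of the theorem.

General tools for matrix inequalities with norm-bounded uncertainty are, however, well developed (Boyd et al. 1994; El Ghaoui et al. 1998; Ben-Tal et al. 2009). The closest is the sufficiency part of the lemma of Petersen (1987); see also Khlebnikov and Shcherbakov (2008) and Bisoffi et al. (2022, Fact 2). It can be adapted to the present problem by separating out the vanishing multipliers, taking a Schur complement, and applying Young's inequality to each member.

Both routes eliminate a variable by minimization and later undo that elimination. This paper shows that neither step is needed. For a given perturbation of the nodes, we write down a vector at which the SDP constraint directly implies the required inequality. Substituting the uncertain quantities into a quadratic form with multipliers is a classical device: it is the mechanism behind the easy half of the S-procedure (Boyd et al. 1994; Pólik and Terlaky 2007). The SDP problem and the three scalar bounds are those of Hashimoto and Kanno (2015). Our contribution is to remove everything else from the proof. We also shorten the proof of their stability theorem, using an infinitesimal rotation in place of their argument from optimality and moment equilibrium.

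Section 2 fixes the mechanical setting. Section 3 states and proves the main theorem and compares the proof with the two routes above. Section 4 treats the nominal case and stability, and Section 5 concludes.

As for notation, $X\succeq O$ means that the symmetric matrix $X$ is positive semidefinite. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the induced norm of a matrix.

## 2 Preliminaries on compliance optimization

This section recalls the standard model of a linearly elastic truss under small deformation.

### 2.1 Stiffness matrix as a function of node locations

Consider a ground structure in dimension $d\in\{2,3\}$, with node set $\mathcal V$ and member set $\mathcal E=\{1,\dots,m\}$. Put $q=d|\mathcal V|$. The vector $x\in\mathbb R^q$ lists the node locations $x^{(v)}\in\mathbb R^d$. For a member $i$ with ends $v$ and $v'$, define $D_i\in\mathbb R^{d\times q}$ and the length $l_i$ by

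$$D_ix=x^{(v)}-x^{(v')},\qquad l_i(x)=\|D_ix\|.$$

The nominal locations are denoted by $\tilde x$. The nominal lengths $\tilde l_i=l_i(\tilde x)$ are positive.

Let $u\in\mathbb R^p$ collect the degrees of freedom. A constant matrix $T\in\mathbb R^{p\times q}$ describes the supports: the displacement $u^{(v)}\in\mathbb R^d$ of node $v$ is the corresponding block of $T^\top u$. It vanishes at a pin support. The displacements of the free nodes can be prescribed arbitrarily while all other nodes remain at rest.

With Young's modulus $E>0$ and cross-sectional areas $a=(a_1,\dots,a_m)^\top$, the stiffness matrix is

$$K(a;x)=\sum_{i\in\mathcal E}\frac{Ea_i}{l_i(x)^3}\,(TJ_ix)(TJ_ix)^\top,\qquad J_i=D_i^\top D_i. \tag{1}$$

### 2.2 Compliance constraint as a matrix inequality

The compliance under a load $f\in\mathbb R^p$ is $\sup_u\{2f^\top u-u^\top K(a;x)u\}$. Following Ben-Tal and Nemirovski (1997), the requirement that it be at most $w$ is written as

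$$\begin{bmatrix}w&f^\top\\ f&K(a;x)\end{bmatrix}\succeq O. \tag{2}$$

The admissible areas form the set

$$\mathcal A=\Big\{a\in\mathbb R^m: a\ge 0,\ \sum_{i\in\mathcal E}\tilde l_ia_i\le V_{\rm u}\Big\},$$

where $V_{\rm u}$ is the volume bound. The nominal problem minimizes $w$ subject to $a\in\mathcal A$ and (2) at $x=\tilde x$.

## 3 The robust problem and its safe approximation

Section 3.1 states the two problems of Hashimoto and Kanno (2015). Section 3.2 proves that the second is a safe approximation of the first.

### 3.1 Formulations under uncertain node locations

Let $r\ge0$, and let $A\in\mathbb R^{q\times s}$ satisfy $\|A\|=1$. The possible node locations are $x=\tilde x+A\zeta$ with $\|\zeta\|\le r$. The robust problem is

$$
\text{(RTO)}:\quad
\begin{aligned}[t]
&\underset{a,\,w}{\text{Minimize}}&&w\\
&\text{subject to}&&\begin{bmatrix}w&f^\top\\ f&K(a;\tilde x+A\zeta)\end{bmatrix}\succeq O\quad(\forall\zeta:\|\zeta\|\le r),\qquad a\in\mathcal A.
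\end{aligned}
$$

For each member, put

$$b_i=TJ_i\tilde x,\qquad C_i=TJ_iA,\qquad k_i(\zeta)=\frac{Ea_i}{l_i(\tilde x+A\zeta)^3},\qquad \check k_i=\frac{Ea_i}{(\tilde l_i+2r)^3}.$$

Then (1) becomes

$$K(a;\tilde x+A\zeta)=\sum_{i\in\mathcal E}k_i(\zeta)\,(b_i+C_i\zeta)(b_i+C_i\zeta)^\top. \tag{3}$$

For large $r$, the two ends of a member may coincide, and its term in (1) is then undefined. In this case $b_i+C_i\zeta=0$, and we set $k_i(\zeta)=\check k_i$, so that the member contributes no stiffness. Excluding such $\zeta$ instead would only weaken the constraint of (RTO).

Let $B=[\,\check k_1b_1\ \cdots\ \check k_mb_m\,]\in\mathbb R^{p\times m}$, and define

$$M(a,w,\lambda)=\begin{bmatrix}
\operatorname{diag}(\lambda)&0&-rB^\top\\
0&w&f^\top\\
-rB&f&\sum_{i\in\mathcal E}\big(\check k_ib_ib_i^\top-\lambda_iC_iC_i^\top\big)
\end{bmatrix}.$$

This matrix is affine in $(a,w,\lambda)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$, so the following is an SDP problem:

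$$
\text{(ARTO)}:\quad
\begin{aligned}[t]
&\underset{a,\,w,\,\lambda}{\text{Minimize}}&&w\\
&\text{subject to}&&M(a,w,\lambda)\succeq O,\qquad a\in\mathcal A,\qquad\lambda\ge0.
\end{aligned}
$$

These are problems (20) and (31) of Hashimoto and Kanno (2015). Their $a_i\check\kappa_i$ is our $\check k_i$, and $M$ is the sum of the matrices in their constraint (31b).

### 3.2 Proof of safety

The quadratic form of $M$ at a vector $(-y,t,u)\in\mathbb R^m\times\mathbb R\times\mathbb R^p$ is

$$Q(y,t,u)=wt^2+2tf^\top u+\sum_{i\in\mathcal E}\check k_i\,(e_i^2+2re_iy_i)+\sum_{i\in\mathcal E}\lambda_i\big(y_i^2-\|C_i^\top u\|^2\big), \tag{4}$$

where $e_i=b_i^\top u$.

**Theorem 1** (Hashimoto and Kanno 2015) *Let $r\ge 0$. For every feasible solution $(a,w,\lambda)$ of (ARTO), the pair $(a,w)$ is feasible for (RTO).*

*Proof* Take any $t$, any $u$, and any $\zeta=rz$ with $\|z\|\le1$. Put

$$y_i=z^\top C_i^\top u. \tag{5}$$

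The Cauchy–Schwarz inequality gives $y_i^2\le\|C_i^\top u\|^2$. Clearly $e_i^2+2re_iy_i\le(e_i+ry_i)^2$. Each node moves by at most $\|A\zeta\|\le r$, so each member lengthens by at most $2r$, and hence $0\le\check k_i\le k_i(\zeta)$. Inserting these three bounds into (4), we get

$$
\begin{aligned}
0\le Q(y,t,u)&\le wt^2+2tf^\top u+\sum_{i\in\mathcal E}k_i(\zeta)\,(e_i+ry_i)^2\\
&=wt^2+2tf^\top u+u^\top K(a;\tilde x+A\zeta)\,u,
\end{aligned}
$$

where the equality follows from (3) and $e_i+ry_i=(b_i+C_i\zeta)^\top u$. This is the matrix inequality of (RTO). The constraint $a\in\mathcal A$ is common to both problems. $\square$

*Remark 1* The original proof passes through displays (32)–(48) of Hashimoto and Kanno (2015) and rests on their Lemmas 1 and 4–9. It first eliminates $\zeta$ to reach the nonsmooth terms $|b_i^\top u|\,\|C_i^\top u\|$. It then introduces one variable per member to make the expression quadratic again. Choice (5) obtains these variables directly from $\zeta$. The splitting of minima, both dual-norm computations, and the passage through an implication between quadratic inequalities therefore disappear.

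*Remark 2* The route through Petersen's lemma needs the same three bounds and three further steps. First, one deletes the indices with $\lambda_i=0$ from the first block of $M$, after checking that their rows vanish. Second, one takes a Schur complement, which replaces $\lambda_iy_i^2+2r\check k_ie_iy_i$ in (4) by its minimum over $y_i$. Third, one applies Young's inequality,

$$-\frac{(r\check k_ie_i)^2}{\lambda_i}\le\lambda_iy_i^2+2r\check k_ie_iy_i,$$

at the value (5). The third step just undoes the second. The proof above omits both and never divides by $\lambda_i$, so it does not need the first step either.

## 4 Two further properties of the formulation

This section derives the other two theorems of Hashimoto and Kanno (2015) from (4), the second in a stronger form.

### 4.1 Zero uncertainty

Without uncertainty, (ARTO) reduces to the nominal problem.

**Theorem 2** (Hashimoto and Kanno 2015) *Let $r=0$. A pair $(a,w)$ satisfies (2) at $x=\tilde x$ if and only if $M(a,w,\lambda)\succeq O$ for some $\lambda\ge0$.*

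*Proof* At $r=0$, (4) reads

$$Q(y,t,u)=wt^2+2tf^\top u+u^\top K(a;\tilde x)u+\sum_{i\in\mathcal E}\lambda_i\big(y_i^2-\|C_i^\top u\|^2\big).$$

Take $y=0$ for the "if" part and $\lambda=0$ for the "only if" part. $\square$

### 4.2 Stability of feasible trusses

Fix a feasible solution $(a,w,\lambda)$ of (ARTO). Let $\mathcal E_+=\{i:a_i>0\}$ be the set of existing members, $\mathcal V_+$ the set of their ends, and $G_+$ the graph $(\mathcal V_+,\mathcal E_+)$. The truss is called *stable* if $K(a;\tilde x)u=0$ implies $u^{(v)}=0$ for all $v\in\mathcal V_+$.

**Assumption 1**

(i) Each node in $\mathcal V_+$ is a free node or a pin support.

(ii) $\operatorname{rank}(D_iA)=d$ for each $i\in\mathcal E_+$.

(iii) $r>0$.

These are the conditions of Hashimoto and Kanno (2015), except that (ii) is required only for existing members.

Write $\delta_i=D_iT^\top u$ for the relative displacement of the two ends of member $i$. The definitions of $b_i$ and $C_i$ give

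$$b_i^\top u=(D_i\tilde x)^\top\delta_i,\qquad C_i^\top u=(D_iA)^\top\delta_i. \tag{6}$$

The next lemma says that a displacement stretching no existing member can only translate the connected components of $G_+$.

**Lemma 1** *Under Assumption 1, if $b_i^\top u=0$ for all $i\in\mathcal E_+$, then $\delta_i=0$ for all $i\in\mathcal E_+$.*

*Proof* By (4),

$$0\le Q(0,0,u)=-\sum_{i\in\mathcal E}\lambda_i\|C_i^\top u\|^2,$$

so $C_i^\top u=0$ whenever $\lambda_i>0$.

Let $i\in\mathcal E_+$. If both ends are pinned, then $\delta_i=0$. Otherwise one end is free, so $b_i\ne0$ by (6) and $\tilde l_i>0$. The $i$th row of $M$ then contains the nonzero block $-r\check k_ib_i^\top$. A nonzero row of a positive semidefinite matrix has a positive diagonal entry, so $\lambda_i>0$. Hence $(D_iA)^\top\delta_i=C_i^\top u=0$, and (ii) gives $\delta_i=0$. $\square$

**Theorem 3** *Every feasible solution of (ARTO) that satisfies Assumption 1 defines a stable truss.*

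*Proof* Suppose that some connected component of $G_+$ has no pin support, so that all its nodes are free. Choose a member $j$ of this component. Since $d\ge2$, there is a skew-symmetric matrix $W$ with $WD_j\tilde x\ne0$. Rotate the component infinitesimally, by setting $u^{(v)}=W\tilde x^{(v)}$ at its nodes and $u^{(v)}=0$ elsewhere. Then $\delta_i=WD_i\tilde x$ for its members, and $\delta_i=0$ for the other existing members. By (6) and skew-symmetry, $b_i^\top u=0$ for all $i\in\mathcal E_+$. But $\delta_j\ne0$, contrary to Lemma 1. Thus every component has a pin support.

Now let $K(a;\tilde x)u=0$. Then $\sum_ik_i(0)(b_i^\top u)^2=0$, so $b_i^\top u=0$ for all $i\in\mathcal E_+$. By Lemma 1, $u^{(v)}$ is constant on each component, and the pin support forces the constant to be zero. $\square$

*Remark 3* Theorem 3 of Hashimoto and Kanno (2015) is the case of an optimal solution. To exclude unsupported components, their Lemma 3 uses optimality and then moves one loaded node while holding the others fixed. The rank condition alone does not guarantee that such a perturbation exists. For example, let the block of $A$ at node $v$ be $c_vI_d$, where the $c_v$ are distinct, nonzero, and satisfy $\sum_vc_v^2=1$. Then $\|A\|=1$ and (ii) holds, yet every nonzero $\zeta$ moves all the nodes. The proof above covers such uncertainty models as well.

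## 5 Conclusions

The safety theorem of Hashimoto and Kanno (2015) follows from evaluating their matrix inequality at the vector given by (5). The argument holds for every uncertainty radius and uses only the triangle inequality, the Cauchy–Schwarz inequality, and the nonnegativity of a square.

The same quadratic form gives exactness at $r=0$. Under Assumption 1, it also shows that stability follows from feasibility alone. We have not estimated the gap between the optimal values of (ARTO) and (RTO).
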